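\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clip}{clip}

\title{\textbf{How Much Improvement Can a Classifier Induce?\\ Optimal (Fair) Strategic Classification with Small Actions}}
\author{Claude}
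\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
People who face a classifier can improve their qualifications or manipulate their features, and both actions have uncertain effects. We determine which outcomes a firm can induce with an arbitrary monotone randomized classifier, in the limit where each action is small. The result holds in every dimension, for all bounded boost distributions, and with private differences between agents. The agents' costs and boosts matter only through one concave function $\varphi$: an acceptance profile $\pi$ and an improvement profile $q$ can be induced exactly when $q\le\varphi(\nabla\pi)$. From this we show that the firm's Stackelberg problem has an exact linear programming formulation, which also accommodates fairness constraints. When improvement is costlier and stochastically more effective than manipulation, we compute $\varphi$ explicitly. With common costs, a single score and a regular population, the optimal classifier is then a linear ramp, and we bound its suboptimality without taking any limit. Deterministic classifiers, and fixed points of retraining, gain nothing from improvement in the limit. Finally, demographic parity lowers the acceptance probability of no member of the disadvantaged group, and under explicit conditions it increases successful improvement in that group.
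\end{abstract}

\section{Introduction}\label{sec:intro}

A lender that publishes an acceptance rule changes the applicants it will see. Some pay down their debts and become better borrowers. Others rent a place on a stranger's credit line, which raises their score and changes nothing else. The lender observes only the final score, and would like a rule that produces the first response.

\citet{an25} model this situation with two actions, \emph{improvement} and \emph{manipulation}, which differ in their cost and in the distribution of the random boost they add to the score. They ask how far a firm that anticipates these responses can steer agents toward improvement, and how fairness constraints interact with that goal. Their answers concern thresholds on a single score. A threshold, however, motivates only the agents who are within one boost of it. This leaves two basic questions open. Which patterns of improvement can be induced by \emph{some} classifier? And which classifier is best?

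This paper answers both questions when a single action is small: its boost is small relative to the spread of the population, and its cost is small relative to the value of acceptance. Describe an outcome by the probability $\pi(x)$ that an agent with initial features $x\in\R^d$ is accepted, and the probability $q(x)$ that such an agent improves if unqualified. Theorem~\ref{thm:main} shows that the outcomes that can be induced in this limit are exactly those with $\pi$ monotone and
\[
0\le q(x)\le\varphi(\nabla\pi(x)).
\]
The function $\varphi$ is concave. It depends on the available actions, but not on the feature distribution or on the firm's objective. The main difficulty is that a classifier can vary on the scale of a single boost, and such fine structure can induce improvement where no smooth classifier does. The function $\varphi$ accounts for all of it. Under the cost and efficacy ordering of \citet{an25}, it depends on the boosts only through their means (Proposition~\ref{prop:explicit}).

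We then solve the firm's problem. Its objective is not concave in $\pi$, but Theorem~\ref{thm:lp} shows that it becomes a linear program once the acceptance level is added as a coordinate. In the one-score model with a regular population, the solution is a \emph{ramp}: the acceptance probability rises linearly, at the smallest slope that makes improvement a best response. Theorem~\ref{thm:ramp} proves that a ramp is optimal up to an explicit error in the original game, with no limit taken. Proposition~\ref{prop:needed} shows that the resulting gain requires both randomization and anticipation.

Section~\ref{sec:fair} turns to fairness. In every dimension and for all actions, demographic parity moves the optimal acceptance profile up pointwise for the disadvantaged group and down pointwise for the other. We also give conditions under which it \emph{increases} successful improvement in the disadvantaged group. This is the opposite of the effect that \citet{an25} find for thresholds with large boosts.

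Two limitations should be kept in mind. Apart from Theorem~\ref{thm:ramp}, our results describe a limit, and we prove no rate of convergence to it. Outside the setting of Proposition~\ref{prop:explicit}, we have only a variational formula for $\varphi$.

\section{Related Work}\label{sec:related}

Strategic classification began with agents who only manipulate \citep{hardt16}. In that setting, randomized rules are known to help \citep{bg20,prs24}. \citet{zk26} use them to satisfy individual fairness \citep{dwork12}, which they impose as a constraint. Work that allows improvement mostly studies whether a given behavior can be incentivized \citep{kr20}, or optimizes over a restricted family of rules. The families include thresholds \citep{an25}, linear and linear threshold rules \citep{haghtalab20,shrivastava26}, and deterministic lists of criteria \citep{ahmadi22}. We take the model of \citet{an25}, extend it to several features, several actions and private types, and optimize over all monotone classifiers.

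Three papers that also optimize over general rules are closest to ours. \citet{tsirtsis24} consider a finite feature space with deterministic moves, all of which are genuine. They prove that the problem is NP-hard and that deterministic policies can be suboptimal. For additive, outcome monotonic costs, they show that some optimal policy is, at each step, either flat or as steep as the cost of moving, and they search this family heuristically. That structure is a discrete precursor of our ramp. Their hardness result allows general cost matrices, so it does not conflict with Theorem~\ref{thm:lp}. \citet{apr23} study deterministic investment in one score, without gaming, and give conditions under which a pass-fail rule is optimal. \citet{pp26} show that a deterministic rule with few cuts is optimal when the signal distribution depends only on the chosen behavior. Our agents also have hidden starting points, and this is why spreading incentives across the feature space pays.

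The concern that parity requirements weaken the incentive to invest goes back to \citet{cl93}. The gap between commitment and retraining is studied by \citet{perdomo20} and \citet{fk22}.

Our proofs borrow several tools. Periodic cell problems, laminates and the blow-up argument come from homogenization \citep{fm92,bd98}. Convexification by lifting is due to \citet{abd03} and \citet{pock10}. We also use an ironing argument in the spirit of \citet{myerson81} and the lattice argument of \citet{topkis98}.

\section{Problem Setting and Preliminaries}\label{sec:model}

The firm commits to a classifier, each agent takes one action, and the classifier is applied to the resulting features.

\subsection{The agents}
An agent has features $x\in\R^d$, a hidden label $y\in\{0,1\}$ and an observed group $s\in\{a,b\}$. Group $s$ has population share $n_s>0$, qualification rate $\alpha_s\in(0,1)$ and label-conditional feature densities $G^y_s$. We omit $s$ when discussing one group, and write
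\[
f^1=\alpha G^1,\qquad f^0=(1-\alpha)G^0,\qquad f=f^0+f^1 .
\]

\subsection{The firm}
A function on $\R^d$ is \emph{monotone} if it is Borel and nondecreasing in each coordinate. A \emph{classifier} is a monotone map $\pi:\R^d\to[0,1]$ that gives the probability of acceptance. It may depend on the group. Monotonicity ensures that nobody gains by discarding part of a score. We write $\one=(1,\dots,1)$ and $\clip(t)=\min\{1,\max\{0,t\}\}$.

\subsection{Agents' strategic actions and utility}
Each agent has a private type, which is independent of $x$ given the label and the group. A type specifies a finite set of actions. Action $w$ has a cost $C_w$ and a random boost $B_w\in[0,\bar b]^d$. Doing nothing, denoted $N$, has zero cost and zero boost. Every other action has positive cost. It is either an improvement, which sets the label to $1$, or a manipulation, which leaves the label unchanged. The distribution of types is arbitrary, and we call it the \emph{technology}.

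At \emph{scale} $\eps>0$, an agent at $x$ chooses $w$ to maximize
\[
\E\,\pi(x+\eps B_w)-\eps C_w .
\]
Ties are broken by a fixed order in which improvements come first. The original game is $\eps=1$. Letting $\eps\to0$ shrinks the actions and keeps their cost per unit of boost fixed. We write $q^\eps_\pi(x)$ for the probability that an unqualified agent at $x$ improves.

Our main theorem needs no further assumption. For explicit formulas we use the following version of Assumption~2 of \citet{an25}. It restricts only the unqualified agents.

\begin{assumption}\label{as:dom}
Unqualified agents share one set of actions, which contains a single improvement $I$. Their costs are $\xi C_w$, where $\xi>0$ is private and has distribution function $F$. For each $w\ne I$ we have $C_w<C_I$, and $\E g(B_w)\le\E g(B_I)$ for every monotone $g$.
\end{assumption}

We say that \emph{costs are common} if $\xi\equiv1$. Under Assumption~\ref{as:dom}, define
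\[
e_w=\frac{\E B_I-\E B_w}{C_I-C_w}\in\R^d_+\quad(w\neq I),\qquad H(p)=\min_{w\ne I}\,e_w\cdot p .
\]
The minimum includes $w=N$.

\subsection{The firm's utility}
Let $\TP$ and $\FP$ be the fractions of a group that are accepted with final label $1$ and $0$, respectively. Let $\hat\alpha$ be the final qualification rate. We call $(\TP,\FP,\hat\alpha)$ the group's \emph{statistics}. The firm's utility from the group is $u_+\TP-u_-\FP$, where $u_+,u_->0$, and groups are weighted by $n_s$. Put
\[
K=u_++u_-,\qquad \nu=u_+f^1-u_-f^0,\qquad U^0=\max_\pi\int\pi\nu .
\]
Thus $U^0$ is the best utility against agents who never act. Demographic parity (DP) equalizes $\TP+\FP$ across groups. Equality of opportunity (EOP) equalizes $\TP/\hat\alpha$.

\section{Agents' Strategic Behavior}\label{sec:agents}

We first ask how much improvement a reward schedule with a given average slope can produce.

\begin{definition}\label{def:phi}
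A \emph{pattern} with slope $p\in\R^d_+$ is a monotone $g:\R^d\to\R$ such that $g(x)-p\cdot x$ is $T\mathbb Z^d$-periodic for some $T>0$. Let $i_g(x)$ be the probability that an unqualified agent who maximizes $\E g(x+B_w)-C_w$ improves, and let $\langle i_g\rangle$ be its average over a period. Define
\[
\varphi_0(p)=\sup\{\langle i_g\rangle: g\text{ has slope }p\},\qquad
\varphi(p)=\lim_{\delta\downarrow0}\ \sup\{\varphi_0(p'):p'\in\R^d_+,\ |p'-p|\le\delta\}.
\]
A pair $(\pi,q)$ is \emph{feasible} if $\pi$ is a classifier, $q$ is measurable, and $0\le q\le\varphi(\nabla\pi)$ almost everywhere.
\end{definition}

Here $\nabla\pi$ is the pointwise gradient, which exists almost everywhere. Jumps of $\pi$ do not contribute to it. We write $(\pi_n,q_n)\to(\pi,q)$ if $\pi_n\to\pi$ in $L^1_{\rm loc}$ and $\int hq_n\to\int hq$ for every integrable $h$.

\begin{theorem}\label{thm:main}
For every technology, $\varphi$ is concave and nondecreasing, and $\varphi(0)=0$. Moreover:
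\begin{itemize}
\item[(i)] For any scales $\eps_n\to0$ and any classifiers $\pi_n$, a subsequence of $(\pi_n,q^{\eps_n}_{\pi_n})$ converges, and every subsequential limit is feasible.
\item[(ii)] For every feasible $(\pi,q)$ there are classifiers $\pi_\eps$ such that $(\pi_\eps,q^\eps_{\pi_\eps})\to(\pi,q)$ as $\eps\to0$.
\end{itemize}
\end{theorem}

The proofs for this section are in Appendix~\ref{app:agents}. Intuitively, the firm has one unit of acceptance probability to distribute along each increasing path in the feature space, and $\varphi$ is the rate at which slope converts into improvement. Concavity arises because the firm can alternate between two slopes in thin layers.

In general, $\varphi$ cannot be found by testing linear rules. Take $d=1$, $B_I=1$ and $C_I=1$. Let manipulation cost $1/2$ and give boost $0$ or $3$ with equal probability. It is cheaper than improvement and has a larger mean, so no linear pattern induces any improvement. Under $g(x)=2\lfloor x/3\rfloor$, however, an agent within distance $1$ below a step gains $1$ from improving and $1/2$ from manipulating. Hence $\varphi(2/3)\ge1/3$. Stochastic dominance rules out such effects.

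\begin{proposition}\label{prop:explicit}
Under Assumption~\ref{as:dom}, $\varphi(p)=\bar F(H(p))$, where $\bar F$ is the least concave majorant of $F$ on $[0,\infty)$. With common costs, $\varphi(p)=\min\{1,H(p)\}$.
\end{proposition}

\subsection{Post-strategic population statistics}

\begin{lemma}\label{lem:stats}
If $\eps_n\to0$ and $(\pi_n,q^{\eps_n}_{\pi_n})\to(\pi,q)$, then the statistics converge to
\begin{equation}\label{eq:stats}
\TP=\int\pi\,(f^1+qf^0),\qquad \FP=\int\pi\,(1-q)f^0,\qquad \hat\alpha=\alpha+\int qf^0 .
\end{equation}
The set $\cO$ of triples \eqref{eq:stats} arising from feasible pairs is compact.
\end{lemma}

Manipulation does not appear in \eqref{eq:stats}. In the limit it harms the firm only by displacing improvement, and this effect is recorded in $\varphi$.

\section{The Firm's Optimal Policy}\label{sec:firm}

An unconstrained firm wants $q$ as large as possible. By Theorem~\ref{thm:main} and Lemma~\ref{lem:stats}, its optimal utility converges as $\eps\to0$ to the maximum of
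\begin{equation}\label{eq:J}
J(\pi)=\int\pi\,\big(\nu+Kf^0\varphi(\nabla\pi)\big).
\end{equation}
This functional need not be concave, because an improver is valuable only when accepted. We remove the product by adding a coordinate $z\in[0,1]$ for the acceptance level.

Call $(c,e)\in\R\times\R^d$ a \emph{majorant} if $\varphi(p)\le c+e\cdot p$ on $\R^d_+$. A \emph{lifted pair} consists of a Lipschitz function $\omega:\R^d\times[0,1]\to[0,1]$ and a measurable function $\rho\ge0$ such that, almost everywhere,
\begin{equation}\label{eq:lp}
\nabla_x\omega\ge0,\qquad \partial_z\omega\le0,\qquad
\rho\le-c\,\partial_z\omega+e\cdot\nabla_x\omega\quad\text{for all majorants }(c,e).
\end{equation}
Its statistics are
\begin{equation}\label{eq:lpstats}
\TP=\iint(f^1\omega+f^0z\rho),\qquad \FP=\iint f^0(\omega-z\rho),\qquad\hat\alpha=\alpha+\iint f^0\rho .
\end{equation}
Both \eqref{eq:lp} and \eqref{eq:lpstats} are linear in $(\omega,\rho)$, up to the constant $\alpha$. Under Assumption~\ref{as:dom} with common costs, the last constraint reduces to $\rho\le-\partial_z\omega$ and $\rho\le e_w\cdot\nabla_x\omega$ for $w\ne I$.

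\begin{theorem}\label{thm:lp}
For every technology and population:
\begin{itemize}
\item[(i)] The closure of the set of statistics of lifted pairs is $\conv\cO$. In particular, $\max J$ is the supremum of $u_+\TP-u_-\FP$ over lifted pairs.
\item[(ii)] Suppose $f^0$ and $f^1$ have bounded variation and vanish outside $[0,1]^d$. Take the standard triangulation of $[0,1]^{d+1}$ with mesh $h$, and require $\omega$ to be affine and $\rho$ to be constant on each simplex. Every point of $\conv\cO$ is within $O(h^{1/3})$ of the statistics of such a pair. The constant depends only on $d$ and the total variations.
\end{itemize}
\end{theorem}

The proofs for this section are in Appendix~\ref{app:firm}. Acceptance profiles are recovered as the level sets of $\omega$. Under Assumption~\ref{as:dom} with common costs, part (ii) solves the limiting problem to accuracy $\eta$ by a finite linear program with $O(\eta^{-3(d+1)})$ variables.

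For fair policies, we let the firm draw each agent's classifier from a finite lottery and announce the draw before the agent acts. The same program then applies. DP is one more linear constraint, and EOP is linear once the common true positive rate is fixed.

\begin{corollary}\label{cor:fair}
As $\eps\to0$, the optimal utility under exact DP, or under exact EOP, converges to the maximum of $\sum_sn_s(u_+\TP_s-u_-\FP_s)$ over $\conv\cO_a\times\conv\cO_b$ subject to the same constraint.
\end{corollary}

We next describe the shape of the optimum. A steep rise wastes acceptance probability that could have motivated agents further down.

\begin{proposition}\label{prop:lip}
Let Assumption~\ref{as:dom} hold with common costs. Suppose $v\in(0,\infty)^d$ satisfies $v\le e_w$ for all $w\ne I$. For a classifier $\pi$, put $\pi^v(x)=\sup_{t\ge0}\{\pi(x+tv)-t\}$. Then $\pi^v\ge\pi$ is a classifier,
\[
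|\pi^v(x)-\pi^v(x')|\le\max_i\frac{|x_i-x_i'|}{v_i},\qquad\text{and}\qquad J(\pi^v)\ge J(\pi)+u_+\int f\,(\pi^v-\pi).
\]
Hence every maximizer of $J$ agrees with a Lipschitz classifier almost everywhere on $\{f>0\}$.
\end{proposition}

So, for every population, profit maximization alone gives an acceptance profile that is individually fair in the sense of \citet{dwork12}, for a metric determined by the technology.

With one score we can identify the optimum and dispense with the limit. Let $d=1$ and $L=\min_{w\ne I}e_w$. For the three actions of \citet{an25},
\[
L=\min\Big\{\frac{\E B_I}{C_I},\ \frac{\E B_I-\E B_M}{C_I-C_M}\Big\}.
\]
For $L>0$ and $\theta\in[-\infty,\infty]$, define the \emph{ramp} $r_\theta$ and its value $R(\theta)$ by
\[
r_\theta(x)=\clip\Big(1-\frac{\theta-x}{L}\Big),\qquad R(\theta)=u_+\int fr_\theta-K\int_\theta^\infty f^0 .
\]

\begin{assumption}\label{as:pop}
The function $f^0$ is continuous and log-concave, $f^1/f^0$ is nondecreasing on $\{f^0>0\}$, and $\nu\le0$ to the left of some mode $m$ of $f^0$.
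\end{assumption}

The last condition says that, without strategic behavior, scores below the most common unqualified score are not worth accepting. For log-concave $f^0$, it follows from Assumption~3 of \citet{an25}.

\begin{theorem}\label{thm:ramp}
Let $d=1$. Suppose Assumptions~\ref{as:dom} and~\ref{as:pop} hold, costs are common, and $L>0$.
\begin{itemize}
\item[(i)] Some ramp $r_{\theta^*}$ maximizes $J$, with value $R(\theta^*)$. If $\theta^*$ is finite, then
\begin{equation}\label{eq:foc}
Kf^0(\theta^*)=\frac{u_+}{L}\int_{\theta^*-L}^{\theta^*}f .
\end{equation}
If $f^0$ is positive and strictly log-concave, every maximizer equals a ramp almost everywhere.
\item[(ii)] In the original game ($\eps=1$), every classifier earns at most $R(\theta^*)+K\bar b/L$.
\item[(iii)] In the original game, $r_{\theta+\bar b}$ earns at least $R(\theta)-K\bar b/L$, for every $\theta$. Under this classifier, manipulation by unqualified agents is confined to two intervals of length $\bar b$.
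\end{itemize}
\end{theorem}

Thus a ramp is optimal to within $2K\bar b/L$. For fixed boost distributions, this error is proportional to the costs. The technology determines the slope of the ramp, and the population determines only its position. As $L\to0$, condition \eqref{eq:foc} becomes the classical likelihood ratio condition $u_+f^1=u_-f^0$.

\section{Effects of Anticipating Strategic Behavior}\label{sec:effects}

We compare the optimum with two simpler approaches. One firm anticipates responses but does not randomize. Another may randomize, but only retrains on the data it observes. Following \citet{perdomo20}, call a classifier \emph{stable} if it is optimal among all classifiers when the post-strategic distribution that it induces is held fixed.

\begin{proposition}\label{prop:needed}
\begin{itemize}
\item[(i)] For every technology, if $\eps_n\to0$ and the classifiers $\pi_n$ are all deterministic, or all stable at their scales, then the limit superior of their utilities is at most $U^0$.
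\item[(ii)] Under the hypotheses of Proposition~\ref{prop:lip}, if $f>0$ and $U^0>\max\{0,\int\nu\}$, then $\max J>U^0$.
\end{itemize}
\end{proposition}

The proofs for this section are in Appendix~\ref{app:effects}. A deterministic classifier motivates only a thin layer of agents. A stable randomized classifier may motivate many, but a retraining firm randomizes only where it breaks even, so it earns nothing from them.

\subsection{Effects of fairness interventions}\label{sec:fair}

We now compare the unconstrained limiting problem with the DP problem of Corollary~\ref{cor:fair}. Call group $b$ \emph{disadvantaged} if every unconstrained optimum accepts a smaller fraction of $b$ than of $a$. Let $\Phi(\pi)=\int f^0\pi\,\varphi(\nabla\pi)$ be the mass of initially unqualified agents who improve and are accepted.

\begin{proposition}\label{prop:dp}
Let $b$ be disadvantaged. Let $\pi^U_s$ be any maximizer of $J_s$, and let $\pi^{\mathcal C}_s$ be any acceptance profile used with positive probability by an optimal DP policy.
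\begin{itemize}
\item[(i)] For all dimensions and technologies, $\pi_b^{\mathcal C}\ge\pi_b^U$ almost everywhere on $\{f_b>0\}$, and $\pi_a^{\mathcal C}\le\pi_a^U$ almost everywhere on $\{f_a>0\}$.
\item[(ii)] Suppose $d=1$, and group $b$ satisfies Assumption~\ref{as:dom} with common costs and $L>0$. Suppose $G^0_b$ is positive and strictly log-concave, and $G^1_b(x)=G^0_b(x-\mu)$ with $\mu>0$. If $u_+/K\le n_b(1-\alpha_b)$, then $\Phi_b(\pi_b^{\mathcal C})\ge\Phi_b(\pi_b^U)$. The inequality is strict unless the two profiles agree almost everywhere.
\end{itemize}
\end{proposition}

Part (i) is a pointwise, multidimensional form of the ordering that \citet{an25} assume for thresholds. In part (ii), parity moves the ramp without changing its slope, so every unqualified agent on the ramp still improves. The last hypothesis holds, for example, when the groups have equal size, $u_-=4u_+$ and $\alpha_b\le0.6$.

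\section{Numerical Illustration}\label{sec:numerical}

We evaluate the bounds on one instance of the original game. Let $G^0=\mathcal N(0,1)$, $G^1=\mathcal N(1,1)$, $\alpha=0.3$ and $u_+=u_-=1$. For both labels, improvement costs $0.006$ and has a boost uniform on $[0.06,0.1]$. Manipulation costs $0.002$ and has a boost uniform on $[0,0.08]$. Manipulation is therefore cheaper both in total and per unit of expected boost. Here $\bar b=0.1$ and $L=10$.

Under a threshold $\theta$, only agents in $[\theta-\bar b,\theta)$ act. Every threshold thus earns at most $U^0+u_+\bar b\sup f$. Since $U^0\approx0.047$ and $\sup f<0.4$, this is less than $0.09$. On the other hand, writing $X$ for the initial score,
\[
R(1.9)\ge1-\tfrac1{10}\E(1.9-X)^+-2\int_{1.9}^\infty f^0\approx0.796 .
\]
By Theorem~\ref{thm:ramp}(iii), the ramp $r_2$ earns more than $0.77$.

The bounds are useful only when $\bar b/L$ is small. In the main FICO calibration of \citet{an25}, one improvement covers most of the score range and $\bar b/L\approx0.45$, so they say little there.

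\section{Conclusion and Future Work}\label{sec:conclusion}

When actions are small, one concave function describes every outcome that a monotone classifier can induce, and the firm's problem is a linear program. Under the standard ordering of costs and boosts this function is explicit, and with one score it leads to a ramp.

Several questions remain. We do not know the rate of convergence in Theorem~\ref{thm:main}, or the complexity of computing $\varphi$ when manipulation raises some features more than improvement does. It would also be useful to allow technologies that vary with the features, and to learn $\varphi$ from deployments.

\appendix
\section{Supplementary Material}

We use two standard facts about monotone functions.

\begin{itemize}
\item[(F1)] A monotone function on $\R^d$ is Fr\'echet differentiable almost everywhere \citep{cc87}. Two monotone functions have the same gradient almost everywhere on the set where they agree, as one sees at the density points of that set.
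\item[(F2)] The classifiers form a compact subset of $L^1_{\rm loc}$, by the Kolmogorov--Riesz theorem. If $\pi_n\to\pi$ in $L^1_{\rm loc}$, then for every $\eta>0$, every bounded set, and all large $n$,
\begin{equation}\label{eq:sandwich}
\pi(x-\eta\one)-\eta\le\pi_n(x)\le\pi(x+\eta\one)+\eta\quad\text{on that set}.
\end{equation}
To see this, compare $\pi_n(x)$ with the averages of $\pi_n$ over $x\pm[0,\eta]^d$.
\end{itemize}

By (F2) and weak-$*$ compactness, the pairs $(\pi,q)$ with $\pi$ a classifier and $0\le q\le1$ form a compact metrizable space. Call a pair \emph{attainable} if it satisfies the conclusion of Theorem~\ref{thm:main}(ii). Equivalently, its distance to the set of outcomes at scale $\eps$ tends to zero. The attainable pairs therefore form a closed set.

\subsection{Proofs for Section~\ref{sec:agents}}\label{app:agents}

The next lemma lets us design a classifier separately on each cube of a grid.

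\begin{lemma}\label{lem:glue}
Let $Q_k=x_0+r(k+[0,1)^d)$ for $k\in\mathbb Z^d$. Let $h$ be monotone on $\R^d$, and let $g_k$ be monotone on $Q_k$ with $|g_k-h|\le\delta r$ there. Then the function equal to $g_k+2\delta r\sum_ik_i$ on each $Q_k$ is monotone on $\R^d$.
\end{lemma}

\begin{proof}
Let $x\le x'$ lie in different cubes $Q_k$ and $Q_{k'}$. Then $\sum_ik_i'\ge\sum_ik_i+1$. The increment from $x$ to $x'$ is therefore at least $h(x')-h(x)-2\delta r+2\delta r\ge0$.
\end{proof}

At scale $\eps$, an agent in $Q_k$ who is more than $\eps\bar b$ from each upper face cannot leave the cube, and so responds to $g_k$ alone. The remaining agents occupy at most a fraction $d\eps\bar b/r$ of its volume.

\subsubsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: $\varphi(0)=0$.}
If $g$ is a pattern with slope $p$, periodicity gives
\begin{equation}\label{eq:mean}
\langle g(\cdot+y)-g\rangle=p\cdot y\qquad\text{for all }y\in\R^d .
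\end{equation}
Let $C_{\min}>0$ be the least cost of an improvement for a random unqualified type, with $C_{\min}=\infty$ if it has none. An agent at $x$ improves only if $g(x+\bar b\one)-g(x)\ge C_{\min}$. By Markov's inequality, $\varphi_0(p)\le\mathbb P(C_{\min}<c)+\bar b\|p\|_1/c$ for every $c>0$. Let $p\to0$ and then $c\to0$.

\paragraph{Step 2: part (i).}
A convergent subsequence exists by compactness. Write $q_n=q^{\eps_n}_{\pi_n}$, and suppose $(\pi_n,q_n)\to(\pi,q)$. Let $x_0$ be a Lebesgue point of $q$ at which $\pi$ is differentiable. Put $p=\nabla\pi(x_0)$ and $\ell(x)=\pi(x_0)+p\cdot(x-x_0)$.

Fix $\delta>0$. For all small $r$ we have $|\pi-\ell|\le\delta r/2$ on $x_0+[-r,2r]^d$. By \eqref{eq:sandwich}, for all large $n$ we then have $|\pi_n-\ell|\le\delta r$ on $Q_0=x_0+[0,r)^d$. Apply Lemma~\ref{lem:glue} with $h=\ell$ and
\[
g_k(x)=\pi_n(x-rk)+r\,p\cdot k .
\]
The resulting monotone function $G$ equals $\pi_n$ on $Q_0$, and $G(x+rk)=G(x)+r(p+2\delta\one)\cdot k$. Hence $y\mapsto G(\eps_ny)/\eps_n$ is a pattern with slope $p+2\delta\one$. It follows that
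\[
r^{-d}\int_{Q_0}q_n\le\varphi_0(p+2\delta\one)+d\eps_n\bar b/r .
\]
Let $n\to\infty$, then $r\to0$, and then $\delta\to0$. This gives $q(x_0)\le\varphi(p)$.

\paragraph{Step 3: part (ii).}
Let $(\pi,q)$ be feasible. Since the attainable set is closed, we can make two reductions.

First, replace $\pi$ by $\max\{\eta,\min\{\pi,1-\eta\}\}$ and $q$ by $q\,\ind\{\eta<\pi<1-\eta,\ |x|\le1/\eta\}$. The new pair is feasible by (F1). It converges to $(\pi,q)$ as $\eta\to0$, because $q=0$ almost everywhere on $\{\pi\in\{0,1\}\}$ by (F1) and Step~1. So we may assume that $\eta\le\pi\le1-\eta$ and that $q=\sigma\varphi(\nabla\pi)$, where $0\le\sigma\le1$ has bounded support.

Second, $\sigma$ is a weak-$*$ limit of indicators of finite unions of dyadic cubes. So we may assume that $\sigma=\ind_E$ for such a union $E$.

Fix $D=[-\Lambda,\Lambda)^d\supset E$ with $\Lambda$ an integer. Fix $\delta>0$ with $3\delta+6\delta d\Lambda<\eta$. Call a dyadic cube $Q\subset D$ of side $r$ \emph{good} if there is an affine function $\ell_Q$, with gradient $p_Q\ge0$, such that
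\[
|\pi-\ell_Q|\le\delta r\ \text{ on }Q,\qquad\Big|r^{-d}\int_Q\varphi(\nabla\pi)-\varphi(p_Q)\Big|\le\delta .
\]
If $\pi$ is differentiable at $x$ and $x$ is a Lebesgue point of $\varphi(\nabla\pi)$, then the cube containing $x$ is good for all small $r$. We can therefore fix $r\le\delta$ so that $E$ is a union of cubes of side $r$, and the cubes in $D$ that are not good have total volume at most $\delta$.

Choose a pattern $g_Q$ for each good cube as follows.
\begin{itemize}
\item If $Q\subset E$, Definition~\ref{def:phi} provides a pattern whose slope is within $\delta$ of $p_Q$ in $\|\cdot\|_1$ and which satisfies $|\langle i_{g_Q}\rangle-\varphi(p_Q)|\le\delta$.
\item Otherwise, take $g_Q(x)=\sum_ip_{Q,i}T\lfloor x_i/T\rfloor$ with $T\ge d\bar b/\delta$. Agents who cannot reach a step do nothing, so $\langle i_{g_Q}\rangle\le\delta$.
\end{itemize}
In both cases $\langle i_{g_Q}\rangle$ is within $2\delta$ of the average of $q$ over $Q$.

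On a good cube with lower corner $x_Q$, use the function
\[
x\mapsto\ell_Q(x_Q)+\eps\,g_Q\big((x-x_Q)/\eps\big).
\]
A pattern differs from its linear part by a bounded function. So for all small $\eps$, this function is within $3\delta r$ of $\pi$ on $Q$. On every other cube of the grid, use $\pi$ itself. Glue these pieces by Lemma~\ref{lem:glue}, with $x_0=0$, $h=\pi$ and $3\delta$ in place of $\delta$. Let $\pi_\eps$ be the result clipped to $[0,1]$.

On $D$, the glued function is within $3\delta+6\delta d\Lambda<\eta$ of $\pi$, so clipping has no effect there. As $\eps\to0$, the average of $q^\eps_{\pi_\eps}$ over each good cube tends to $\langle i_{g_Q}\rangle$. Hence, for every continuous $\psi$ with compact support in $D$,
\[
\limsup_{\eps\to0}\Big|\int\psi\,(q^\eps_{\pi_\eps}-q)\Big|\le(2|D|+1)\,\delta\,\|\psi\|_\infty+|D|\sup_{\|x-x'\|_\infty\le\delta}|\psi(x)-\psi(x')| .
\]
Taking $D$ large and then $\delta$ small shows that $(\pi,q)$ is attainable.

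\paragraph{Step 4: concavity.}
Let $p\ne p'$ lie in $\R^d_+$, let $t\in(0,1)$, and put $\bar p=tp+(1-t)p'$. Let $\chi$ be a continuous $1$-periodic function with slope $1-t$ on $(0,t)$ and slope $-t$ on $(t,1)$. The function
\[
\tfrac12+\bar p\cdot x+\tfrac1n\chi\big(n(p-p')\cdot x\big)
\]
has gradient $p$ and $p'$ on alternating slabs, with volume fractions $t$ and $1-t$. It is therefore monotone. Let $\pi_n$ be its clipping. On a small ball $B$ about the origin, clipping has no effect for large $n$.

By Step~3, the pairs $(\pi_n,\ind_B\varphi(\nabla\pi_n))$ are attainable. So is their limit,
\[
\Big(\clip(\tfrac12+\bar p\cdot x),\ \ind_B\,\big(t\varphi(p)+(1-t)\varphi(p')\big)\Big).
\]
By Step~2 this limit is feasible, which gives $t\varphi(p)+(1-t)\varphi(p')\le\varphi(\bar p)$. Finally, a nonnegative concave function on $\R^d_+$ is nondecreasing. \qed

\subsubsection{Proof of Proposition~\ref{prop:explicit}}
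The function $\bar F$ is nondecreasing. It is continuous with $\bar F(0)=0$, since $\bar F(t)\le F(c)+t/c$ for every $c>0$. For a pattern $g$ with slope $p$, put
\[
h(x)=\min_{w\ne I}\frac{\E g(x+B_I)-\E g(x+B_w)}{C_I-C_w}.
\]
An agent at $x$ improves exactly when $\xi\le h(x)$, so $i_g=F\circ h$. Dominance gives $h\ge0$, and \eqref{eq:mean} gives $\langle h\rangle\le H(p)$. Jensen's inequality on $[0,\infty)$ yields $\langle i_g\rangle\le\bar F(H(p))$. By continuity, $\varphi\le\bar F\circ H$.

Conversely, linear patterns show that $\varphi(tp)\ge F(tH(p))$ for all $t\ge0$. The left side is concave in $t$, so $\varphi(p)\ge\bar F(H(p))$. \qed

\subsubsection{Proof of Lemma~\ref{lem:stats}}
Whatever action an agent at $x$ takes, the probability of acceptance lies between $\pi_n(x)$ and $\pi_n(x+\eps_n\bar b\one)$. By \eqref{eq:sandwich}, both tend to $\pi(x)$ at each continuity point of $\pi$, and hence almost everywhere. By dominated convergence, the statistics differ by $o(1)$ from \eqref{eq:stats} evaluated at $(\pi,q^{\eps_n}_{\pi_n})$. Weak convergence of $q^{\eps_n}_{\pi_n}$ gives the claim. By Theorem~\ref{thm:main}, the feasible pairs are the attainable ones. They form a compact set on which \eqref{eq:stats} is continuous, so $\cO$ is compact. \qed

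\subsection{Proofs for Section~\ref{sec:firm}}\label{app:firm}

\subsubsection{Proof of Theorem~\ref{thm:lp}}
The function $\varphi$ is concave, and it is upper semicontinuous by definition. So it is the infimum of its majorants. Since $\varphi\ge0$, every majorant has $c\ge0$ and $e\ge0$.

\paragraph{From lifted pairs to feasible pairs.}
Replacing $(\omega,\rho)$ by $((1-\delta)\omega+\delta(1-z),(1-\delta)\rho)$ preserves \eqref{eq:lp} and changes the statistics by $O(\delta)$. As $\conv\cO$ is closed, we may assume that $\partial_z\omega\le-\delta$.

For $t\in(0,1)$, let $\pi_t(x)$ be the length of $\{z:\omega(x,z)>t\}$. This is a classifier. The map $(x,z)\mapsto(x,\omega(x,z))$ is bi-Lipschitz from $\R^d\times(0,1)$ onto the open set $\{(x,t):\omega(x,1)<t<\omega(x,0)\}$, and its inverse is $(x,t)\mapsto(x,\pi_t(x))$. On that set define $q_t=\rho/(-\partial_z\omega)$, evaluated at $z=\pi_t(x)$. Elsewhere put $q_t=0$.

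Implicit differentiation gives $\nabla\pi_t=\nabla_x\omega/(-\partial_z\omega)$ almost everywhere on the open set. By \eqref{eq:lp}, $q_t\le c+e\cdot\nabla\pi_t$ for all majorants. Hence $(\pi_t,q_t)$ is feasible for almost every $t$. Fubini's theorem and the substitution $t=\omega(x,z)$ give, for almost every $x$,
\[
\int_0^1\pi_t\dd t=\int_0^1\omega\dd z,\qquad\int_0^1q_t\dd t=\int_0^1\rho\dd z,\qquad\int_0^1\pi_tq_t\dd t=\int_0^1z\rho\dd z .
\]
So \eqref{eq:lpstats} is the average over $t$ of the statistics of $(\pi_t,q_t)$, and it lies in $\conv\cO$.

\paragraph{From feasible pairs to lifted pairs.}
Let $(\pi,q)$ be feasible and let $0<\delta<1/2$. Put $\tilde\pi=\delta+(1-2\delta)\pi$ and $\tilde q=(1-2\delta)q$. Then $\tilde q\le c+e\cdot\nabla\tilde\pi$ for all majorants.

Let $S$ be the smooth distribution function of a mean-zero variable on $[-1,1]$, and put $\sigma(x,z)=S((\tilde\pi(x)-z)/\delta)$. Let $\kappa$ be a standard even mollifier on $\R^d$ of radius $\delta$. With convolution in $x$, define
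\[
\omega=\kappa*\sigma,\qquad\rho=\kappa*(-\tilde q\,\partial_z\sigma).
\]
For each $z$, the function $\sigma(\cdot,z)$ is monotone, with pointwise gradient $-\partial_z\sigma\,\nabla\tilde\pi$. Fatou's lemma applied to its nonnegative difference quotients gives $\nabla_x\omega\ge\kappa*(-\partial_z\sigma\,\nabla\tilde\pi)$. Thus \eqref{eq:lp} holds.

For each $x$, the function $-\partial_z\sigma(x,\cdot)$ is a probability density on $[0,1]$ with mean $\tilde\pi(x)$, and $\int_0^1\sigma\dd z=\tilde\pi(x)$. The statistics of $(\omega,\rho)$ are therefore those of $(\tilde\pi,\tilde q)$ with $f^y$ replaced by $\kappa*f^y$. They differ from those of $(\pi,q)$ by
\[
O\Big(\delta+\sum_y\|\kappa*f^y-f^y\|_1\Big).
\]
This tends to zero with $\delta$, and it is $O(\delta)$ for densities of bounded variation. The statistics of lifted pairs form a convex set, so part (i) follows.

\paragraph{Discretization.}
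A pair on $[0,1]^{d+1}$ extends to $\R^d\times[0,1]$ by clipping each coordinate of $x$ in $\omega$ and setting $\rho=0$ outside. In the standard (Freudenthal) triangulation, each partial derivative of a piecewise affine interpolant is a difference quotient along an axis-parallel edge of the simplex.

For the pair just constructed, the second derivatives of $\omega$ and the first derivatives of $\rho$ are $O(\delta^{-2})$. Let $\omega_h$ interpolate
\[
(1-\delta)\omega+\frac{\delta}{d+1}\Big(1-z+\sum_ix_i\Big).
\]
On each simplex, let $\rho_h$ be $1-\delta$ times the value of $\rho$ at the barycenter. Each component of $(\nabla_x\omega_h,-\partial_z\omega_h)$ is at least $1-\delta$ times the corresponding component for $\omega$ at the barycenter, plus $\delta/(d+1)-O(h\delta^{-2})$. Take $\delta$ to be a large constant times $h^{1/3}$, so that the added term is nonnegative. Then $(\omega_h,\rho_h)$ satisfies \eqref{eq:lp}, and its statistics are within $O(\delta)$ of those of $(\omega,\rho)$. Convexity extends the approximation from $\cO$ to $\conv\cO$. \qed

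\subsubsection{Proof of Corollary~\ref{cor:fair}}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:stats}, the set of statistics available for group $s$ at scale $\eps$ converges to $\cO_s$ in Hausdorff distance. The same then holds for the convex hulls. Both fairness constraints are continuous, since $\hat\alpha_s\ge\alpha_s>0$. This gives the upper bound.

For the lower bound, take an optimal point of the limiting problem. If its common rate is zero, its utility is at most zero, and rejecting everyone is fair and at least as good. Otherwise, approximate the point at scale $\eps$. For the group with the higher rate, mix in the classifier that rejects everyone, whose statistics are $(0,0,\alpha_s)$. With weight $t$ on that classifier, the acceptance rate becomes $(1-t)(\TP+\FP)$ and the true positive rate becomes $\TP/(\hat\alpha+t\alpha_s/(1-t))$. In either case a weight $t=o(1)$ restores exact equality. \qed

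\subsubsection{Proof of Proposition~\ref{prop:lip}}
The function $\pi^v$ is nondecreasing, and $\pi\le\pi^v\le1$. For $t\ge0$,
\[
\pi^v(x+tv)-t=\sup_{t'\ge t}\{\pi(x+t'v)-t'\}\le\pi^v(x).
\]
Together with monotonicity, this gives the Lipschitz bound.

Suppose that $\pi^v(x)>\pi(x)$ and that both functions are differentiable at $x$. By continuity of $\pi$ at $x$, small values of $t'$ do not matter in the supremum defining $\pi^v(x)$. So the display holds with equality for small $t$. Thus $v\cdot\nabla\pi^v(x)=1$, and $H(\nabla\pi^v(x))\ge1$. With Proposition~\ref{prop:explicit} and (F1), we obtain, almost everywhere,
\begin{equation}\label{eq:env}
\varphi(\nabla\pi^v)=1\ \text{ on }\{\pi^v>\pi\},\qquad\varphi(\nabla\pi^v)=\varphi(\nabla\pi)\ \text{ on }\{\pi^v=\pi\}.
\end{equation}
Note that $\nu+Kf^0=u_+f$. On the first set, the integrand of $J(\pi^v)$ is $u_+f\pi^v$ and that of $J(\pi)$ is at most $u_+f\pi$. On the second set, the two integrands agree. \qed

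\subsubsection{Proof of Theorem~\ref{thm:ramp}}

\paragraph{Part (i).}
Here $\varphi(p)=\min\{1,Lp\}$, so $J(r_\theta)=R(\theta)$. By Proposition~\ref{prop:lip} with $v=L$, it suffices to consider classifiers $\pi$ that are $1/L$-Lipschitz. For these, $\varphi(\pi')=L\pi'$. For $z\in(0,1)$, let $x(z)=\inf\{x:\pi(x)\ge z\}\in[-\infty,\infty]$. With $f^0(\pm\infty)=0$, a change of variables gives
\[
J(\pi)=\int_0^1W(z,x(z))\dd z,\qquad W(z,x)=\int_x^\infty\nu+KLz\,f^0(x).
\]
A continuous log-concave function is locally absolutely continuous, and $\partial_xW=-\nu+KLz(f^0)'$, where we use right derivatives. This is nonnegative for $x<m$. It is nonpositive to the right of the support of $f^0$. For $x>m$ with $f^0(x)>0$,
\[
\frac{\partial_xW}{f^0}=u_--u_+\frac{f^1}{f^0}+KLz\,(\log f^0)' ,
\]
which is nonincreasing in both $x$ and $z$. Hence $W(z,\cdot)$ is nondecreasing up to the point
\[
x^*(z)=\inf\{x>m:f^0(x)=0\text{ or }\partial_xW(z,x)<0\}
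\]
and nonincreasing after it. Moreover, $x^*$ is nonincreasing in $z$.

The Lipschitz condition makes $x(z)-Lz$ nondecreasing, while $x^*(z)-Lz$ is nonincreasing. So the closed intervals with these two endpoints intersect pairwise as $z$ varies, and they have a common point $c\in[-\infty,\infty]$. For every $z$, the point $c+Lz$ lies between $x(z)$ and $x^*(z)$. Thus $W(z,c+Lz)\ge W(z,x(z))$, and $J(r_{c+L})\ge J(\pi)$.

Applying this to a maximizer of $J$ shows that some ramp is optimal. Equation \eqref{eq:foc} is $R'(\theta^*)=0$. If $f^0$ is positive and strictly log-concave, then every maximizer is Lipschitz up to a null set, and $W(z,\cdot)$ is strictly monotone on each side of $x^*(z)$. Optimality then forces $x(z)=c+Lz$ for almost every $z$.

\paragraph{Part (ii).}
Put $\beta=\bar b/L$. Fix a classifier $\pi$ and let $q=q^1_\pi$. Choose $w$ with $e_w=L$. Agents who improve prefer $I$ to $w$, and dominance applies at every other point. So for all $x$,
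\[
(C_I-C_w)\,q(x)\le\E\pi(x+B_I)-\E\pi(x+B_w).
\]
Couple the boosts so that $B_w\le B_I$. The integral of the right side over $[x,y]$ is $\E\int_{B_w}^{B_I}[\pi(y+t)-\pi(x+t)]\dd t$. Therefore
\begin{equation}\label{eq:budget}
\frac1L\int_x^yq\le\pi(y+\bar b)-\pi(x)\qquad(x\le y).
\end{equation}
Define
\[
\tilde\pi(y)=\sup_{x\le y}\Big\{\pi(x)+\frac1L\int_x^yq\Big\}.
\]
By \eqref{eq:budget}, $\pi\le\tilde\pi\le1$. Also $\tilde\pi\le\pi+\beta$: bound the part of the integral over $[y-\bar b,y]$ by $\bar b$, and apply \eqref{eq:budget} to the rest. For $y'\ge y$ we have $\tilde\pi(y')\ge\tilde\pi(y)+L^{-1}\int_y^{y'}q$. Hence $\tilde\pi$ is a classifier, and $q\le\varphi(\tilde\pi')$ almost everywhere.

Let $\hat\pi$ be the envelope of $\tilde\pi$ from Proposition~\ref{prop:lip} with $v=L$, and let $\hat q=\varphi(\hat\pi')$. By \eqref{eq:env}, almost everywhere,
\[
q\le\hat q,\qquad(1-\hat q)\hat\pi\le(1-q)\tilde\pi .
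\]
Under $\pi$, an agent at $x$ is accepted with probability at least $\pi(x)\ge\tilde\pi(x)-\beta$, and at most $\pi(x+\bar b)\le\hat\pi(x+\bar b)\le\hat\pi(x)+\beta$. The firm's utility is thus at most
\[
\int\Big[u_+(f^1+qf^0)(\hat\pi+\beta)-u_-(1-q)f^0(\tilde\pi-\beta)\Big]\le J(\hat\pi)+K\beta\le R(\theta^*)+K\beta .
\]

\paragraph{Part (iii).}
If $\theta$ is infinite, the classifier is constant, nobody acts, and the utility is $R(\theta)$. Let $\theta$ be finite. Under $r_{\theta+\bar b}$, an agent at $x$ is accepted with probability between $r_\theta(x)-\beta$ and $r_\theta(x)$. The integrand of $R(\theta)$ is $u_+fr_\theta$ for $x\le\theta$ and $\nu$ for $x>\theta$. We compare the firm's payoff with it in three cases.
\begin{itemize}
\item If $\theta-L+\bar b\le x\le\theta$, the classifier is affine with slope $1/L$ on $[x,x+\bar b]$. Since $L\le e_w$ for all $w\ne I$, every unqualified agent at $x$ improves. The loss is at most $u_+\beta f(x)$.
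\item If $x\le\theta$ and $x<\theta-L+\bar b$, then $r_\theta(x)\le\beta$. The loss is at most $K\beta f(x)$.
\item If $x>\theta$, a qualified agent yields at least $u_+(1-\beta)$ and an unqualified agent at least $-u_-$. The loss is at most $u_+\beta f(x)$.
\end{itemize}
Integrating gives the bound. Agents outside $[\theta-L,\theta+\bar b]$ face a constant classifier and do nothing. So unqualified agents can manipulate only in $[\theta-L,\theta-L+\bar b]\cup[\theta,\theta+\bar b]$. \qed

\subsection{Proofs for Section~\ref{sec:effects}}\label{app:effects}

\subsubsection{Proof of Proposition~\ref{prop:needed}}

\paragraph{Part (i).}
Pass to a subsequence along which the utilities tend to their limit superior $V$ and the outcomes converge to a feasible pair $(\pi,q)$. Put $\hat\nu=\nu+Kqf^0$. By Lemma~\ref{lem:stats}, $V=\int\pi\hat\nu$. Recall that $q=0$ almost everywhere on $\{\pi\in\{0,1\}\}$.

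If the $\pi_n$ are deterministic, then $\pi\in\{0,1\}$ almost everywhere, and $V=\int\pi\nu\le U^0$.

Suppose instead that they are stable. Any fixed classifier $\tilde\pi$ is continuous almost everywhere, so its utility on the distribution induced by $\pi_n$ tends to $\int\tilde\pi\hat\nu$. Stability gives $\int\tilde\pi\hat\nu\le V$. In particular, $\int_{\{\pi>z\}}\hat\nu\le V$ for all $z\in(0,1)$. These integrals average to $V$ over $z$, so almost all of them equal $V$. Letting $z\uparrow1$ gives
\[
V=\int_{\{\pi=1\}}\hat\nu=\int_{\{\pi=1\}}\nu\le U^0 .
\]

\paragraph{Part (ii).}
By the same averaging over levels, $U^0$ is attained by a deterministic classifier $\pi$, and $J(\pi)=U^0$. Since $U^0>\max\{0,\int\nu\}$, this $\pi$ is not almost everywhere constant. It therefore differs from the continuous function $\pi^v$ on a set of positive measure. Proposition~\ref{prop:lip} gives $J(\pi^v)>U^0$. \qed

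\subsubsection{Proof of Proposition~\ref{prop:dp}}

\paragraph{Part (i).}
Let $A_s(\pi)=\int f_s\pi$ be the acceptance rate. Let $V(t)$ be the best utility over $\conv\cO_a\times\conv\cO_b$ subject to $A_b-A_a=t$. This function is concave on $[-1,1]$, and all its maximizers are negative. So it has a supergradient $-\lambda<0$ at $0$. An optimal DP policy then maximizes utility plus $\lambda(A_b-A_a)$. Hence
\[
\pi^{\mathcal C}_b\text{ maximizes }J_b+\frac{\lambda}{n_b}A_b,\qquad\pi^{\mathcal C}_a\text{ maximizes }J_a-\frac{\lambda}{n_a}A_a .
\]
By (F1) and \eqref{eq:J}, the pointwise maximum and minimum of two classifiers satisfy
\[
J(\pi\vee\tilde\pi)+J(\pi\wedge\tilde\pi)=J(\pi)+J(\tilde\pi).
\]
Since $J_b(\pi_b^U\wedge\pi_b^{\mathcal C})\le J_b(\pi_b^U)$, we get $J_b(\pi_b^U\vee\pi_b^{\mathcal C})\ge J_b(\pi_b^{\mathcal C})$. Optimality of $\pi^{\mathcal C}_b$ forces $A_b(\pi_b^U\vee\pi_b^{\mathcal C})\le A_b(\pi_b^{\mathcal C})$, which is the claim for $b$. Exchanging $\vee$ and $\wedge$ gives the claim for $a$.

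\paragraph{Part (ii).}
Suppose first that $\lambda>n_au_+$. Since $J_a\le u_+A_a$, the DP policy accepts nobody from $a$, and hence nobody from $b$. By part (i), both profiles for $b$ vanish almost everywhere, and there is nothing to prove. So assume $\lambda\le n_au_+$, and drop the subscript $b$ from the group's data. Put
\[
\gamma=\frac{u_++\lambda/n_b}{K}\le\frac{u_+}{n_bK}\le1-\alpha .
\]
The objective maximized by $\pi^{\mathcal C}$ is $J$ with $(u_+,u_-)$ replaced by $(\gamma K,(1-\gamma)K)$.

To the left of the mode $m$ we have $G^1\le G^0$. Also $\gamma\alpha\le(1-\gamma)(1-\alpha)$, and log-concavity makes $G^1/G^0$ nondecreasing. So Assumption~\ref{as:pop} holds for both the new and the original weights. By Theorem~\ref{thm:ramp}(i) and part (i), the two profiles are ramps, with $\theta^{\mathcal C}\le\theta^U$. If $\theta^{\mathcal C}=\infty$, they coincide.

Otherwise, write $\overline h(\theta)=L^{-1}\int_{\theta-L}^\theta h$. Along ramps, the derivative of the new objective is $K(f^0(\theta)-\gamma\overline f(\theta))$. It is positive for $\theta<m$, since $\overline f(\theta)\le\overline{G^0}(\theta)<G^0(\theta)$ there. So $\theta^{\mathcal C}$ is finite, and $f^0(\theta^{\mathcal C})=\gamma\overline f(\theta^{\mathcal C})$. Next,
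\[
\frac{\mathrm d}{\mathrm d\theta}\Phi(r_\theta)=f^0(\theta)-\overline{f^0}(\theta),
\]
and $\overline{f^0}/f^0$ is strictly increasing by strict log-concavity. It is therefore enough to show that $f^0(\theta^{\mathcal C})\le\overline{f^0}(\theta^{\mathcal C})$, because $\Phi(r_\theta)$ is then strictly decreasing for $\theta\ge\theta^{\mathcal C}$.

Suppose instead that $f^0(\theta^{\mathcal C})>\overline{f^0}(\theta^{\mathcal C})$. Unimodality gives $G^0(\theta^{\mathcal C}-L)<G^0(\theta^{\mathcal C})$. By log-concavity, $G^0(\theta-L)<G^0(\theta)$ for all $\theta\le\theta^{\mathcal C}$. So $\overline{G^0}$ is increasing up to $\theta^{\mathcal C}$, and
\[
\overline{G^1}(\theta^{\mathcal C})=\overline{G^0}(\theta^{\mathcal C}-\mu)\le\overline{G^0}(\theta^{\mathcal C}).
\]
It follows that $f^0(\theta^{\mathcal C})=\gamma\overline f(\theta^{\mathcal C})\le(1-\alpha)\overline{G^0}(\theta^{\mathcal C})=\overline{f^0}(\theta^{\mathcal C})$, a contradiction. \qed

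\end{document}
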